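\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\begin{document}

\title{Minimax Selection Thresholds for Multiple Functional Regression with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Selection consistency in multiple functional linear regression is usually proved under conditions that limit the dependence between the curves. We determine how strong a signal is needed when the joint covariance operator is arbitrary, and possibly singular. We assume sub-Gaussian predictors and errors, coefficients in a known ball of a Hilbert space, and candidate models of bounded size. The minimax probability of selecting a wrong model is shown to be governed by a Bures--Wasserstein distance between convex sets of operators attached to the candidates. For a small target error probability, this gives the weakest sufficient signal up to a constant factor, provided that the number of candidates is bounded or is at most the reciprocal of that probability. The upper bound is attained by quadratic statistics that use neither the covariance nor the error variance. The lower bound, for Gaussian errors, holds even if both are known. We deduce a formula for the threshold at which one curve can be tested in the presence of the others, a phase transition in the choice between two nearly collinear curves, and the optimal rates for deciding which derivatives of a Gaussian curve of Sobolev smoothness are needed.\\
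\textit{Keywords:} Bures--Wasserstein distance, derivative selection, functional linear regression, minimax testing, selection consistency.

\section{Introduction}
When several curves are recorded on each unit, a basic question is which of them are needed to explain a scalar response. We study it in the model
\begin{equation}\label{eqn:model}
Y_i=\sum_{j=1}^p\int_0^1\beta_j(t)X_{ij}(t)\,dt+\epsilon_i,\quad 1\le i\le n.
\end{equation}

\cite{lian13} combined functional principal components with a group SCAD penalty and proved selection consistency for fixed coefficients. His condition (c5) asks that the first $K$ scores of all the predictors have a covariance matrix whose smallest eigenvalue is of the same order as under independence. Other penalized methods were studied by \cite{fan15} and \cite{kong16}. For large $p$, \cite{guo23} gave nonasymptotic guarantees under a functional irrepresentable condition and a bound on the correlation among the relevant curves, and \cite{guo26} build on these conditions.

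Such results give sufficient conditions for particular methods. They do not say how much signal is necessary, or what happens under strong dependence. Two examples from \cite{lian13} show why this matters. He justifies (c5) by mixing independent sources of equal smoothness, and the condition can fail once the sources differ in smoothness. His application uses a spectrum and its first three derivatives as predictors, with the aim of choosing the order of derivative from the data. There the coefficients are not even identifiable, as integration by parts shows.

In this article we find the selection threshold for every joint covariance, assuming sub-Gaussian tails, a known smoothness ball and a bounded model size. Each candidate model is replaced by a convex set of covariance operators for $\beta$. Let $\Delta_n(r)$ be the smallest squared distance between two of these sets at signal level $r$, in the sense defined in Section 2.1. With $N$ candidates and Gaussian errors, we prove
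\[
c\,e^{-C\Delta_n(Cr)}\ \le\ \mbox{minimax probability of a wrong selection}\ \le\ CN e^{-c\Delta_n(r)}.
\]
No lower bound on eigenvalues, eigenvalue spacing or alignment of eigenfunctions is required, and the candidates need not be nested.

The closest earlier work is in minimax testing. \cite{hilgert13} found separation rates for a zero slope with one functional predictor. In sequence models, \cite{ingster12} treat inverse problems with a simple null hypothesis, and \cite{comminges13} treat composite hypotheses given by a diagonal quadratic functional. These theories use one basis that diagonalizes the problem, and dependent curves generally have no such basis. \cite{marteau14} obtain upper bounds from general linear regularization schemes. Tests designed by convex optimization are nearly optimal for convex hypotheses \citep{gjn15}, but a lower bound on the signal is not a convex constraint. We borrow the lifting of $\beta$ to $\beta\otimes\beta$ and the saddle point design of a quadratic test from \cite{jn16}. The use of a semidefinite program to choose a Gaussian prior comes from the estimation theory of \cite{jn18}. Our main contributions are a matching lower bound for quadratic tests when both hypotheses are composite, the distance that governs both bounds, and the passage to random functional designs with unknown covariance.

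Sections 2.1 and 2.2 define the separation and the selection rule. Section 2.3 contains the main results and explicit rates, and Section 2.4 discusses tuning. Section 3 treats the choice of derivatives. The proofs are in the Appendix.

\section{Methodology and Theoretical Properties}
\subsection{Candidate Models and Their Separation}
The observations are independent and identically distributed (i.i.d.), and all variables are centered. Let $\beta_j$ belong to a separable Hilbert space $\HH_j$ continuously embedded in $L^2[0,1]$. This may be $L^2$ itself, a Sobolev space, or a reproducing kernel Hilbert space as in \cite{cai12}. Define $Z_j\in\HH_j$ by $\langle u,Z_j\rangle=\int uX_j$ for all $u\in\HH_j$. Put $\HH=\bigoplus_j\HH_j$, $Z=(Z_1,\ldots,Z_p)$ and $\Gamma=E(Z\otimes Z)$, so that
\[
\|\Gamma^{1/2}\beta\|^2=Var\Big(\sum_j\int\beta_jX_j\Big).
\]
For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|G\|_4=\|G^*G\|_2^{1/2}$.

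There are $N\ge2$ candidates. Candidate $\nu$ has a set $S_\nu$ of predictors and a list, possibly empty, of bounded linear maps $L_{\nu i}$ from $\HH$ into Hilbert spaces. With $V_\nu=\{\beta:\beta_j=0\mbox{ for }j\notin S_\nu\}$, its parameter set at signal level $r>0$ is
\[
\Theta_\nu(r)=\{\beta\in V_\nu:\ \|\beta\|_{\HH}\le1,\ \|L_{\nu i}\beta\|\ge r\mbox{ for all }i\}.
\]
In ordinary variable selection the signal constraints are $\|\beta_j\|_{L^2}\ge r$ for $j\in S_\nu$. Other choices appear in Section 3. The radius of the ball is absorbed into the norm.

We enlarge $\{\beta\otimes\beta:\beta\in\Theta_\nu(r)\}$ to the convex set $\MM_\nu(r)$ of nonnegative operators $M$ of finite rank, with range in $V_\nu$, such that
\[
\tr M\le1,\qquad \tr(L_{\nu i}ML_{\nu i}^*)\ge r^2\mbox{ for all }i.
\]
For nonnegative operators $H,H'$ of finite rank, take a finite dimensional space containing both ranges and set
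\begin{equation}\label{eqn:d}
d^2(H,H')=\min E\|U-U'\|^2,\qquad U\sim N(0,I+H),\quad U'\sim N(0,I+H'),
\end{equation}
where the minimum is over couplings on that space. This is the Bures--Wasserstein metric \citep{bhatia19}. With $\Sigma=I+H$ and $\Sigma'=I+H'$,
\[
d^2(H,H')=\tr\{\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\},
\]
which does not depend on the space chosen. Writing $H_M=n\Gamma^{1/2}M\Gamma^{1/2}$, we define the separation of the candidates by
\begin{equation}\label{eqn:Delta}
\Delta_n(r)=\min_{\nu\ne\nu'}\ \inf\{d^2(H_M,H_{M'}):M\in\MM_\nu(r),\ M'\in\MM_{\nu'}(r)\},
\end{equation}
with $\inf\emptyset=\infty$.

\subsection{The Selection Rule}
Discard the candidates for which $\MM_\nu(r)$ is empty, and compare the others in pairs. For a pair $\nu<\nu'$, let $\bZ:V_\nu+V_{\nu'}\to\mathbb{R}^n$ be the design operator, $(\bZ u)_i=\sum_j\int u_jX_{ij}$, and put $\hat H_M=\bZ M\bZ^*$. For a symmetric $n\times n$ matrix $Q$ define
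\begin{eqnarray*}
t_+(Q)&=&\inf_{M\in\MM_\nu(r)}\{2\tr Q\hat H_M-\tr Q^2(I+\hat H_M)\},\\
t_-(Q)&=&\sup_{M'\in\MM_{\nu'}(r)}\{2\tr Q\hat H_{M'}+\tr Q^2(I+\hat H_{M'})\}.
\end{eqnarray*}
In each expression, the first term is the signal in the quadratic form $2\bY^TQ\bY$, where $\bY=(Y_1,\ldots,Y_n)^T$, and the second allows for its variance. Let $\hat Q$ solve the strictly concave problem
\begin{equation}\label{eqn:prog}
\hat D(r)=\max_{\|Q\|\le1}\{t_+(Q)-t_-(Q)\}.
\end{equation}
Let $P$ be the projection onto eigenvectors of $\bZ\bZ^*$ for its $\lceil n/2\rceil$ smallest eigenvalues. Candidate $\nu$ wins the comparison if
\begin{equation}\label{eqn:test}
2\,\bY^T\Big(\hat Q-\frac{\tr\hat Q}{\tr P}P\Big)\bY>\frac{t_+(\hat Q)+t_-(\hat Q)}{2},
\end{equation}
and $\nu'$ wins otherwise. The correction by $P$ makes the matrix trace free, which removes the unknown error variance. The selected model $\hat\nu$ is the candidate that wins all its comparisons, and is arbitrary if there is none.

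\subsection{Consistency and Optimality}
Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For an integer $s\ge1$ and a constant $\kappa\ge2$, we assume the following.
\begin{enumerate}
\item[(a1)] Each candidate has at most $s$ predictors and at most $s$ signal constraints.
\item[(a2)] $E\|Z_j\|^2\le\kappa$ for all $j$, and $\|\langle u,Z\rangle\|_{\psi_2}\le\kappa\|\Gamma^{1/2}u\|$ for all $u\in\HH$.
\item[(a3)] The errors are i.i.d. with mean zero, independent of the predictors, and $\|\epsilon_i\|_{\psi_2}\le\kappa$.
\end{enumerate}
\begin{remark}
Jointly Gaussian curves satisfy the second part of (a2) whatever their covariance. The number $p$ is unrestricted, and the candidates and the law of the predictors may change with $n$.
\end{remark}

For standard normal errors and a given law of the predictors, define
\[
R_n(r)=\inf_{\tilde\nu}\ \max_\nu\ \sup_{\beta\in\Theta_\nu(r)}P_\beta(\tilde\nu\ne\nu).
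\]
The infimum is over all selectors, including those that know this law.

\begin{theorem}\label{thm:main}
Assume (a1)--(a3). There are constants $c,C>0$, depending only on $s$ and $\kappa$, such that the following hold for all $n\ge C$ and $r>0$.

(a) (Upper bound) The rule of Section 2.2 satisfies
\[
\max_\nu\sup_{\beta\in\Theta_\nu(r)}P_\beta(\hat\nu\ne\nu)\le CN\exp\{-c\Delta_n(r)\}.
\]

(b) (Lower bound) $R_n(r)\ge c\exp\{-C\Delta_n(60sr)\}$.
\end{theorem}

For bounded $N$, uniform selection consistency at level $r_n$ is therefore possible if $\Delta_n(r_n)\to\infty$, and only if $\Delta_n(60sr_n)\to\infty$. To express the result as a signal strength, let $r_n(x)=\inf\{r:\Delta_n(r)\ge x\}$.

\begin{corollary}\label{cor:1}
Under the conditions of Theorem \ref{thm:main}, with constants depending only on $s$ and $\kappa$, for $0<\delta\le c$ we have
\[
R_n(r)\le\delta\ \mbox{ if }r>C\,r_n(\log(N/\delta)),\qquad R_n(r)>\delta\ \mbox{ if }r<c\,r_n(\log(1/\delta)).
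\]
Moreover $r_n(ax)\le\sqrt a\,r_n(x)$ for $a\ge1$. The two signal levels thus agree up to a constant factor if $N$ is bounded or if $\delta\le1/N$.
\end{corollary}
For selection among subsets of size at most $s$, we have $N\le(p+1)^s$. The corollary then gives the signal needed for error probability $1/p$ up to a constant, also when $p$ is much larger than $n$.

The threshold has a simpler form when one predictor is tested and the others are nuisance. Suppose $p\le s$, fix $j$, and let $J:\HH\to L^2$ be the map $J\beta=\beta_j$. Consider the two candidates
\begin{equation}\label{eqn:sig}
\|\beta\|_{\HH}\le1,\ \beta_j=0\qquad\mbox{and}\qquad\|\beta\|_{\HH}\le1,\ \|\beta_j\|_{L^2}\ge r.
\end{equation}

\begin{theorem}\label{thm:test}
Assume (a2), (a3), $p\le s$ and $n\ge C$, and define
\begin{equation}\label{eqn:rho}
\rho_n=\inf_{G:\HH\to L^2}\big\{\|G\Gamma^{1/2}-J\|+n^{-1/2}\|G\|_4\big\}.
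\end{equation}
For problem (\ref{eqn:sig}), the rule of Section 2.2 has error probability at most $C\exp(-cr^2/\rho_n^2)$. On the other hand, $R_n(r)\ge c$ for $r<\rho_n/(120s)$.
\end{theorem}
With $\|G\|_2$ in place of $\|G\|_4$, formula (\ref{eqn:rho}) is the bias plus standard deviation of a linear estimator of $\beta_j$ in the corresponding white noise model. For every covariance, the passage from linear estimation to testing amounts to this change of norm.

\textbf{An illustration.} Fix $p$ and the law of the predictors. Call $r_n^*$ a threshold if $R_n(r_n)\to0$ whenever $r_n/r_n^*\to\infty$, while $\liminf R_n(cr_n^*)>0$ for some $c>0$. In the next result $\|\beta_j\|_{\HH_j}^2=\sum_kk^{2\gamma}b_{jk}^2$ with $\gamma>0$. The $b_{jk}$ are the coefficients in the eigenbasis of $X_j$ in part (a), and in the common eigenbasis of the sources in parts (b) and (c).

\begin{proposition}\label{prop:rates}
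(a) Assume (a2), and suppose the eigenvalues of each $X_j$ are $O(k^{-\alpha})$ with $\alpha>1$. Suppose also that, for every $K$, the covariance matrix of the first $K$ scores of all the predictors has smallest eigenvalue at least $cK^{-\alpha}$. Then the threshold for (\ref{eqn:sig}) is $n^{-2\gamma/(4\gamma+2\alpha+1)}$.

(b) Let $X_j=\sum_la_{jl}W_l$, with finitely many independent Gaussian sources that have common eigenfunctions $\phi_k$ and eigenvalues $\lambda_{lk}\asymp k^{-\alpha_l}$, $\alpha_l>1$. Suppose the vectors $a_l=(a_{1l},\ldots,a_{pl})^T$ span $\mathbb{R}^p$. Let $\alpha(j)$ be the smallest $\alpha$ for which the $j$th unit vector lies in the span of $\{a_l:\alpha_l\le\alpha\}$. Then the threshold for (\ref{eqn:sig}) is $n^{-2\gamma/(4\gamma+2\alpha(j)+1)}$.

(c) In (b), let $X_1=W_1+W_2$, $X_2=W_1-W_2$ and $\lambda_{lk}=k^{-\alpha_l}$ with $\alpha_1\le\alpha_2$. Suppose the candidates are $\{1\}$ and $\{2\}$, and the nonzero coefficient has $L^2$ norm at least $r$. Then the threshold is
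\[
n^{-2\gamma/(4\gamma+\alpha_1+\alpha_2+1)}\ \mbox{ if }\alpha_2\le\alpha_1+1,\qquad n^{-\gamma/(2\gamma+\alpha_2)}\ \mbox{ if }\alpha_2>\alpha_1+1.
\]
\end{proposition}
In part (a), which imposes the eigenvalue condition of \cite{lian13}, dependence does not change the rate. Part (b) covers mixtures for which that condition fails. For the design in (c), part (b) gives the rate $n^{-2\gamma/(4\gamma+2\alpha_2+1)}$, which is polynomially slower than the rate in (c) whenever $\alpha_2>\alpha_1$. Choosing between two curves can thus be much easier than testing either of them in the full model.

\subsection{Computation and Tuning Parameter Selection}
Problem (\ref{eqn:prog}) is a concave maximization over $n\times n$ matrices, and its inner problems are linear in $M$. There is no truncation point to choose. Apart from the smoothness ball and the candidates, the only input is $r$.

The level $r$ can be replaced by a target exponent $x\ge1$. For each pair, use the smallest $\hat r\in\{2^k:k\in\mathbb{Z}\}$ for which $\hat D(\hat r)\ge x$. This choice depends only on the design. Suppose all the sets $\MM_\nu(r)$ are nonempty and $\Delta_n(r/2)\ge Cx$. Then (\ref{eqn:Dhat}) in the Appendix gives $\hat r\le r$ on the event used there, so that $\Theta_\nu(r)\subset\Theta_\nu(\hat r)$. By (\ref{eqn:cond}), the error probability at level $r$ is at most $CNe^{-cx}$.

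\section{Selection of Derivatives}
We now take the predictors to be $X,X',\ldots,X^{(p)}$, indexed by $0\le j\le p$, as in the spectrometric example of \cite{lian13}. Regression on derivatives was studied by \cite{mas09}. \cite{hooker22} observed that models of different orders differ by endpoint terms, and proposed tests for these terms. We obtain the optimal rates.

Let $\WW^m$ denote the $L^2$ Sobolev space of integer order $m$ on $[0,1]$. Assume that $X$ is centered Gaussian and that its reproducing kernel Hilbert space is $\WW^m$ with an equivalent norm, where $m>p\ge1$. An example is $(m-1)$-fold integrated Brownian motion with independent standard normal initial values. Take $\HH_j=\WW^\gamma$ for an integer $\gamma\ge1$. The regression function is $\ell_\beta(X)$, where
\[
\ell_\beta(x)=\sum_{j=0}^p\int\beta_jx^{(j)}.
\]
Different coefficients can give the same functional, so we first describe what can be identified. A representation below means an identity on smooth functions $x$, with coefficients in $L^2$.

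\begin{proposition}\label{prop:der}
Suppose $\beta_j\in\WW^\gamma$ and $\beta_j=0$ unless $a\le j\le b$. Then $\ell_\beta$ has a representation that uses only the orders $a$ and $b$. It has one that uses only orders above $a$ if and only if $\int\beta_a=0$. For $b\ge1$, it has one that uses only orders below $b$ if and only if $\beta_b(0)=\beta_b(1)=0$.
\end{proposition}

Two derivatives therefore always suffice, and the object to select is the pair $(a,b)$. Put
\[
e_b=\frac{2\gamma-1}{4(\gamma+m-b)}<\frac12.
\]
For $0\le a\le b\le p$, let $\Theta_{a,b}(r)$ consist of the $\beta$ in the unit ball that vanish outside $a\le j\le b$ and satisfy
\[
\Big|\int\beta_a\Big|\ge rn^{-1/2},\qquad\{\beta_b(0)^2+\beta_b(1)^2\}^{1/2}\ge rn^{-e_b}.
\]
The second constraint is omitted when $b=0$.

\begin{theorem}\label{thm:der}
Assume the conditions of this section and (a3). The constants below depend on $p,m,\gamma,\kappa$ and the law of $X$, and $n\ge C$.

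(a) The rule of Section 2.2 selects $(a,b)$ with error probability at most $Ce^{-cr^2}$, uniformly over the sets $\Theta_{a,b}(r)$.

(b) Neither rate can be improved. With standard normal errors, for each $b\ge1$ there is a $\beta$ in the unit ball with $\beta_0\equiv1/2$, $\beta_b(0)=cn^{-e_b}$ and all other components zero, which no test can distinguish from the same parameter with $\beta_b=0$ with total error below $1/6$. For each $a<p$, the same is true of $\beta_p\equiv1/2$, $\beta_a\equiv cn^{-1/2}$ and the parameter with $\beta_a=0$.
\end{theorem}
The lowest order needed is found at the parametric rate. The highest order is decided by only two numbers, yet it is found at a strictly slower rate.

\section{Concluding Remarks}
Under (a1)--(a3), the effect of dependence on the selection of functional predictors is summarized, up to constants, by the separation (\ref{eqn:Delta}). Conditionally on the design, our arguments concern a linear model with quadratically constrained hypotheses, so they may be useful in other inverse problems.

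The results have several limits. The curves are fully observed, the smoothness ball is known, and the constants are not sharp. Our tail conditions are stronger than the fourth moments assumed by \cite{lian13}, and we use ellipsoids where he uses coordinatewise bounds. For a fixed error probability and growing $N$, Corollary \ref{cor:1} leaves a gap of order at most $\sqrt{\log N}$. The rule enumerates pairs of candidates, and we have not studied it numerically. Adaptation to unknown smoothness and a growing model size are natural next questions.

\section*{Appendix}
The constants $c,C$ may change from line to line. We use the following known results.
\begin{enumerate}
\item[(F1)] The minimum in (\ref{eqn:d}) is attained by $U'=TU$ with $T$ symmetric and positive definite \citep{bhatia19}.
\item[(F2)] Let $A$ have $n$ independent isotropic rows of sub-Gaussian norm at most $\kappa$. Let $\mathcal{T}$ be a subset of the unit ball, with Gaussian width $w(\mathcal{T})=E\sup_{x\in\mathcal{T}}\langle g,x\rangle$. With probability at least $1-2e^{-t^2}$,
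\[
\sup_{x\in\mathcal{T}}\big|\,\|Ax\|-\sqrt n\|x\|\,\big|\le C\kappa^2\{w(\mathcal{T})+t\}
\]
\citep{liaw17}.
\item[(F3)] Under (a3), for a symmetric $Q$ with $\tr Q=0$ and a fixed vector $\theta$,
\[
P(|2\theta^TQ\epsilon+\epsilon^TQ\epsilon|\ge u)\le4\exp\Big[-c\min\Big\{\frac{u^2}{\|Q\|_2^2+\|Q\theta\|^2},\frac{u}{\|Q\|}\Big\}\Big].
\]
This combines the Hoeffding and Hanson--Wright inequalities \citep{rudelson13}.
\item[(F4)] The two error probabilities of any test between laws at Kullback--Leibler divergence $k$ sum to at least $e^{-k}/2$ \citep[Lemma 2.6]{tsybakov09}.
\item[(F5)] If $f(Q,M)$ is concave and continuous in $Q$ on a compact convex set, and affine in $M$ on a convex set, then $\max_Q\inf_Mf=\inf_M\max_Qf$ \citep{fan53}.
\end{enumerate}
We also use an elementary factorization. If $\|A_1u\|\le\|A_2u\|$ for all $u$, then $A_1=BA_2$ with $\|B\|\le1$.

\begin{lemma}\label{lem:d}
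Let $H,H'$ be nonnegative operators of finite rank, and write $d=d(H,H')$.

(i) For every self-adjoint Hilbert--Schmidt $Q$,
\[
|\tr Q(H-H')|\le d\,\{2\tr Q^2(2I+H+H')\}^{1/2}.
\]

(ii) There is a self-adjoint $Q$ of finite rank with $\|Q\|\le1$ and
\[
2\tr Q(H-H')-\tr Q^2(2I+H+H')\ge d^2.
\]
In particular $d^2\le\|H-H'\|_2^2/2$.

(iii) For $F,F'$ of finite rank, $d(FF^*,F'F'^*)\le\|F-F'\|_2$. If $\|B\|\le1$, then $d(BHB^*,BH'B^*)\le\|B\|d$. If $a\ge1$, then $d(aH,aH')\le\sqrt2\,ad$.

(iv) If $A_1^*A_1\preceq a(A_2^*A_2+I)$ with $a\ge1$, and $M,M'$ are nonnegative of finite rank with trace at most one, then
\[
d(A_1MA_1^*,A_1M'A_1^*)\le\sqrt2\,a\,\{d(A_2MA_2^*,A_2M'A_2^*)+2\}.
\]
\end{lemma}
\textit{Proof.} Let $(U,U')$ be an optimal coupling, on a finite dimensional space $\mathcal{F}$.

(i) We have $\tr Q(H-H')=E\langle Q(U+U'),U-U'\rangle$ and $E\|QU\|^2\le\tr Q^2(I+H)$, and likewise for $U'$. Apply the Cauchy--Schwarz inequality.

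(ii) We work in an eigenbasis of the map $T$ in (F1), a device from quantum information theory \citep{fuchs95}. Let $x_k$ and $y_k$ be the variances of the $k$th coordinates of $U$ and $U'$. Then $U_k'=(y_k/x_k)^{1/2}U_k$, so $d^2=\sum_k(\sqrt{x_k}-\sqrt{y_k})^2$. Take $Q$ diagonal with entries $(x_k-y_k)/(x_k+y_k)$, and zero on $\mathcal{F}^\perp$. The left side in (ii) is then $\sum_k(x_k-y_k)^2/(x_k+y_k)\ge d^2$. It is also at most $2\|Q\|_2\|H-H'\|_2-2\|Q\|_2^2\le\|H-H'\|_2^2/2$.

(iii) For the first claim, couple $Fg+\xi$ with $F'g+\xi$, where $g$ and $\xi$ are independent standard normal vectors. For the second, let $\Pi$ project onto $\mathcal{F}$ and couple $BU+\zeta$ with $BU'+\zeta$. Here $\zeta$ is an independent normal vector on $B\mathcal{F}$ with covariance $I-B\Pi B^*$. For the third, take $Q$ from (ii) for the pair $(aH,aH')$ and put $v=\tr Q^2(2I+H+H')$. By (i),
\[
d^2(aH,aH')\le2a\tr Q(H-H')-v\le2ad\sqrt{2v}-v\le2a^2d^2.
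\]

(iv) Let $\tilde Au=(A_2u,u)$ and $A_0u=(A_2u,0)$. Then $A_1=\sqrt aB\tilde A$ with $\|B\|\le1$. By (iii), the left side is at most $\sqrt2\,a\,d(\tilde AM\tilde A^*,\tilde AM'\tilde A^*)$. Also by (iii), $d(\tilde AM\tilde A^*,A_0MA_0^*)\le(\tr M)^{1/2}\le1$, and likewise for $M'$. The triangle inequality finishes the proof. $\Box$

\begin{lemma}\label{lem:design}
Fix a pair of candidates, and let $\Gamma_0$ be the compression of $\Gamma$ to $V_\nu+V_{\nu'}$. There is an event $\Omega$, determined by the design and of probability at least $1-2e^{-cn}$, on which
\[
n\Gamma_0\preceq C(\bZ^*\bZ+I),\qquad\bZ^*\bZ\preceq C(n\Gamma_0+I),\qquad\|P\bZ\|\le C.
\]
\end{lemma}
\textit{Proof.} We have $\tr\Gamma_0\le2s\kappa$. Restrict first to the span of finitely many eigenvectors of $\Gamma_0$ with positive eigenvalues. Apply (F2) to $A=\bZ\Gamma_0^{-1/2}$ and
\[
\mathcal{T}=\{\Gamma_0^{1/2}u:\ \|\Gamma_0^{1/2}u\|^2+C_1\|u\|^2/n\le1\},
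\]
whose width is at most $(n\tr\Gamma_0/C_1)^{1/2}$. Take $C_1$ large and $t=c\sqrt n$ with $c$ small. By homogeneity, for all $u$ in this span,
\[
\big|\,\|\bZ u\|-\sqrt n\|\Gamma_0^{1/2}u\|\,\big|\le\tfrac14\{n\|\Gamma_0^{1/2}u\|^2+C_1\|u\|^2\}^{1/2}.
\]
These events decrease as the span grows, and $\bZ$ vanishes on the kernel of $\Gamma_0$ almost surely. The inequality therefore holds for all $u$ with the stated probability, which gives the first two claims.

Let $k=\lfloor n/2\rfloor+1$. Then $\|P\bZ\|^2$ is the $k$th largest eigenvalue of $\bZ\bZ^*$. By the second claim and the min-max principle, it is at most $C(n\tr\Gamma_0/k+1)\le C$. $\Box$\\

\textbf{Proof of Theorem \ref{thm:main}(a).} If at most one candidate remains, no error is possible. Otherwise fix a pair and condition on a design in $\Omega$. By (F5) and Lemma \ref{lem:d}(ii), $\hat D(r)\ge\inf_{M,M'}d^2(\hat H_M,\hat H_{M'})$. Lemma \ref{lem:d}(iv) and Lemma \ref{lem:design} then give
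\begin{equation}\label{eqn:Dhat}
\hat D(r)\ge c\Delta_n(r)-4.
\end{equation}

Write $Q=\hat Q$, $\hat D=\hat D(r)$, $\tau=\tr Q/\tr P$ and $\tilde Q=Q-\tau P$. Since $\tr P\ge n/2$, we have $|\tau|\le2$ and $\|\tau P\|_2^2\le2\|Q\|_2^2$. Suppose $\beta\in\Theta_\nu(r)$, and put $\theta=\bZ\beta$ and $v=\|Q\|_2^2+\|Q\theta\|^2$. Because $\|P\theta\|\le C$,
\[
\tr\tilde Q=0,\quad\|\tilde Q\|\le3,\quad\|\tilde Q\|_2^2+\|\tilde Q\theta\|^2\le C(v+1),\quad|\theta^T(\tilde Q-Q)\theta|\le C.
\]
As $\beta\otimes\beta\in\MM_\nu(r)$, the definition of $t_+$ gives $2\theta^TQ\theta\ge t_+(Q)+v$. The cutoff in (\ref{eqn:test}) equals $t_+(Q)-\hat D/2$. Hence $\nu$ can lose only if
\[
2\,|2\theta^T\tilde Q\epsilon+\epsilon^T\tilde Q\epsilon|\ge\hat D/2+v-C.
\]
When $\hat D$ exceeds a constant, the right side is at least $\hat D/4+v+1$, and (F3) yields
\begin{equation}\label{eqn:cond}
P_\beta(\nu\mbox{ loses}\mid\mbox{design})\le Ce^{-c\hat D(r)}.
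\end{equation}
For smaller $\hat D$ this bound is trivial. If $\beta\in\Theta_{\nu'}(r)$, then $2\theta^TQ\theta\le t_-(Q)-v$, and the same argument applies to $\nu'$.

By Lemma \ref{lem:d}(iii), $d(H_M,H_{M'})\le(\tr H_M)^{1/2}+(\tr H_{M'})^{1/2}$. Thus $\Delta_n(r)\le4s\kappa n$, and $P(\Omega^c)\le2e^{-c\Delta_n(r)}$. Summing over the comparisons that involve the true candidate proves (a). $\Box$\\

\textbf{Proof of Theorem \ref{thm:main}(b).} Let $\bar r=60sr$, and assume $\Delta_n(\bar r)<\infty$. Choose $\nu\ne\nu'$ and nonrandom $M\in\MM_\nu(\bar r)$, $M'\in\MM_{\nu'}(\bar r)$ with $d^2(H_M,H_{M'})\le\Delta_n(\bar r)+1$. On $\Omega$, Lemma \ref{lem:d}(iv) gives
\[
d^2(\hat H_M,\hat H_{M'})\le D:=C\{\Delta_n(\bar r)+1\}.
\]
We use one part of the noise to couple two Gaussian mixtures, and the rest to hide the remaining difference.

Let $g\sim N(0,M)$ and $\xi\sim N(0,I_n)$ be independent of each other and of the design. Given the design, $U=\bZ g+\xi$ has law $N(0,I+\hat H_M)$. Define $(g',U')$ from $M'$ in the same way. Given the design, couple $U$ and $U'$ optimally, and then draw $g$ given $U$ and $g'$ given $U'$. With an independent $\zeta\sim N(0,I_n)$, put
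\[
\beta=\frac{g}{\sqrt{10}},\quad\beta'=\frac{g'}{\sqrt{10}},\quad\bY=\frac{U+3\zeta}{\sqrt{10}},\quad\bY'=\frac{U'+3\zeta}{\sqrt{10}}.
\]
Then $\beta$ is independent of the design, and given both, $\bY\sim N(\bZ\beta,I_n)$. The same holds for $(\beta',\bY')$.

Let $q$ be a nonnegative quadratic form in a centered Gaussian vector, with $Eq=1$. Then $Ee^{-tq}\le(1+2t)^{-1/2}$, and taking $t=1/(2\eta)$ gives $P(q\le\eta)\le\sqrt{e\eta}$. Each signal constraint satisfies $E\|L_{\nu i}\beta\|^2\ge360s^2r^2$. It therefore fails with probability at most $\sqrt{e/360}/s<1/(10s)$. Also $P(\|\beta\|_{\HH}>1)\le1/10$ by Markov's inequality. The same bounds hold for $\beta'$. Given a design in $\Omega$, we have $\|U-U'\|^2>10D$ with probability at most $1/10$. Hence the event
\[
\mathcal{A}=\{\beta\in\Theta_\nu(r),\ \beta'\in\Theta_{\nu'}(r),\ \|U-U'\|^2\le10D\}
\]
has conditional probability at least $1/2$.

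Now condition on everything except $\zeta$. The laws of $\bY$ and $\bY'$ have Kullback--Leibler divergence $\|U-U'\|^2/18$, which is at most $D$ on $\mathcal{A}$. Let a selector $\tilde\nu$ have maximal error probability $R$. By (F4),
\begin{eqnarray*}
2R&\ge&P\{\beta\in\Theta_\nu(r),\,\tilde\nu(\bY)\ne\nu\}+P\{\beta'\in\Theta_{\nu'}(r),\,\tilde\nu(\bY')\ne\nu'\}\\
&\ge&\tfrac12e^{-D}P(\Omega\cap\mathcal{A})\ \ge\ \tfrac18e^{-D},
\end{eqnarray*}
since $P(\Omega)\ge1/2$ for $n\ge C$. $\Box$\\

\textbf{Proof of Corollary \ref{cor:1}.} If $M\in\MM_\nu(r)$ and $0<t\le1$, then $t^2M\in\MM_\nu(tr)$. Lemma \ref{lem:d}(iii) with $B=tI$ gives $\Delta_n(tr)\le t^2\Delta_n(r)$. This implies $r_n(ax)\le\sqrt a\,r_n(x)$.

If $r>C_2r_n(\log(N/\delta))$, then $\Delta_n(r)\ge C_2^2\log(N/\delta)$, and Theorem \ref{thm:main}(a) gives $R_n(r)\le\delta$ for $C_2$ large. If $60sr<c_2r_n(\log(1/\delta))$, then $\Delta_n(60sr)\le c_2^2\log(1/\delta)$. For $c_2$ and $\delta$ small, Theorem \ref{thm:main}(b) gives $R_n(r)\ge c\delta^{1/2}>\delta$. $\Box$

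\begin{lemma}\label{lem:G}
Suppose $L$ is one of the signal maps of $\nu'$ and vanishes on $V_\nu$. Suppose $\|G\|_4\le\sqrt n\rho$, and the restriction of $G\Gamma^{1/2}-L$ to $V_\nu+V_{\nu'}$ has norm at most $\rho$. If $r\ge3\rho$, then $d(H_M,H_{M'})\ge r/(4\rho)$ for all $M\in\MM_\nu(r)$ and $M'\in\MM_{\nu'}(r)$.
\end{lemma}
\textit{Proof.} Let $Q=G^*G/n$, so that $\|Q\|\le\|Q\|_2\le\rho^2$. We have $\tr QH_M=\|G\Gamma^{1/2}M^{1/2}\|_2^2\le\rho^2$. By the triangle inequality, $u=(\tr QH_{M'})^{1/2}$ satisfies $u\ge r-\rho\ge2r/3\ge2\rho$. Lemma \ref{lem:d}(i) gives
\[
\tfrac34u^2\le u^2-\rho^2\le d\,\{4\rho^4+2\rho^2(\rho^2+u^2)\}^{1/2}\le2d\rho u.
\]
Thus $d\ge3u/(8\rho)\ge r/(4\rho)$. $\Box$\\

\textbf{Proof of Theorem \ref{thm:test}.} Lemma \ref{lem:G} gives $\Delta_n(r)\ge r^2/(16\rho_n^2)$ for $r>3\rho_n$. The upper bound follows from Theorem \ref{thm:main}(a), and it is trivial for smaller $r$.

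For the lower bound, let $M$ range over the nonnegative operators of finite rank with $\tr M\le1$, and put
\[
w=\sup\{\tr(JMJ^*):\ \|H_M\|_2\le1\}.
\]
By scaling, every such $M$ satisfies
\[
\tr(JMJ^*)\le w+w\|H_M\|_2=w+w\max\{\tr QH_M:\ Q\succeq0,\ \|Q\|_2\le1\}.
\]
This set of operators $Q$ is convex and weakly compact. By (F5), one $Q$ in it works for all $M$. Taking $M$ of rank one gives
\[
\|Ju\|^2\le w\{\|u\|^2+n\|Q^{1/2}\Gamma^{1/2}u\|^2\},\qquad u\in\HH.
\]
Hence $J=\sqrt w\,(B_1+\sqrt nB_2Q^{1/2}\Gamma^{1/2})$ with $\|B_1\|,\|B_2\|\le1$. The choice $G=\sqrt{wn}\,B_2Q^{1/2}$ shows that $\rho_n\le2\sqrt w$.

So for $r<\rho_n/2$ there is an $M$ with $\tr(JMJ^*)\ge r^2$ and $\|H_M\|_2\le1$. Compare it with $M'=0$. Lemma \ref{lem:d}(ii) gives $\Delta_n(r)\le1/2$, and Theorem \ref{thm:main}(b) finishes the proof. $\Box$\\

\textbf{Proof of Proposition \ref{prop:rates}.} By Theorem \ref{thm:main}, it suffices to show that $\Delta_n(r_n)\to\infty$ when $r_n/r_n^*\to\infty$, and that $\Delta_n(cr_n^*)=O(1)$. In each part we choose an integer $K$ with $K^{-\gamma}\asymp r_n^*$.

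(a) Let $\HH^K$ be spanned by the first $K$ eigenfunctions of each predictor. Define $Gy=J\hat u$, where $\hat u$ minimizes $\|y-\Gamma^{1/2}u\|$ over $\HH^K$. The eigenvalue condition gives $\|G\|\le CK^{\alpha/2}$. As $G$ has rank at most $K$, we get $\|G\|_4\le CK^{\alpha/2+1/4}$.

The operator $G\Gamma^{1/2}-J$ vanishes on $\HH^K$. A unit vector $u$ orthogonal to $\HH^K$ has $\|Ju\|\le K^{-\gamma}$ and $\|\Gamma^{1/2}u\|\le CK^{-\alpha/2-\gamma}$. Thus
\[
\rho_n\le C(K^{-\gamma}+n^{-1/2}K^{\alpha/2+1/4})\le Cr_n^*,
\]
and Lemma \ref{lem:G} applies.

Conversely, let $M$ be the covariance of a $\beta$ whose coefficients $b_{jk}$, $K<k\le2K$, are independent with variance $(2K)^{-2\gamma-1}$, all others being zero. Then $\tr M\le1$, $\tr(JMJ^*)\asymp K^{-2\gamma}$, and $\|H_M\|_2^2\le Cn^2K^{-4\gamma-2\alpha-1}=O(1)$. Use $M'=0$ and Lemma \ref{lem:d}(ii).

(b) Up to an isometry, $\Gamma^{1/2}\beta$ has coordinates $y_{lk}=\lambda_{lk}^{1/2}a_l^Tb_{\cdot k}$. Write the $j$th unit vector as $\sum_lc_la_l$, using only sources with $\alpha_l\le\alpha(j)$. Set
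\[
Gy=\sum_{k\le K}\phi_k\sum_lc_l\lambda_{lk}^{-1/2}y_{lk}.
\]
Then $\|G\Gamma^{1/2}-J\|\le K^{-\gamma}$ and $\|G\|_4\le CK^{\alpha(j)/2+1/4}$, which gives the upper bound as in (a).

By the minimality of $\alpha(j)$, there is a $z\in\mathbb{R}^p$ with $z_j=1$ and $a_l^Tz=0$ whenever $\alpha_l<\alpha(j)$. Take $b_{\cdot k}=z\zeta_k$ for $K<k\le2K$, with independent $\zeta_k$ of variance $cK^{-2\gamma-1}$. The converse in (a) now applies with $\alpha(j)$ in place of $\alpha$.

(c) The coordinates of $\sqrt n\Gamma^{1/2}\beta$ are
\[
u_k=\sqrt n\,k^{-\alpha_1/2}(b_{1k}+b_{2k}),\qquad v_k=\sqrt n\,k^{-\alpha_2/2}(b_{1k}-b_{2k}).
\]
Let $M,M'$ belong to the two candidates, and let $m_k,m_k'$ be the variances that they assign to $b_{1k}$ and $b_{2k}$ respectively. If $r^2\ge2K^{-2\gamma}$, then
\[
\mu=\sum_{k\le K}(m_k+m_k')\ge2(r^2-K^{-2\gamma})\ge r^2.
\]
Let $Q$ have the quadratic form $2\sum_{k\le K}(k/K)^{(\alpha_1+\alpha_2)/2}u_kv_k$. Then $\tr Q^2\le2K$, and
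\[
\tr Q(H_M-H_{M'})=2nK^{-(\alpha_1+\alpha_2)/2}\mu,\qquad\tr Q^2(H_M+H_{M'})\le2nK^{-\alpha_1}\mu.
\]
Lemma \ref{lem:d}(i) gives
\[
\Delta_n(r)\ge\tfrac13\min\{n^2K^{-\alpha_1-\alpha_2-1}r^4,\ nK^{-\alpha_2}r^2\}.
\]
Since $n^2\asymp K^{4\gamma+\alpha_2+\max(\alpha_2,\alpha_1+1)}$, this diverges when $rK^\gamma\to\infty$.

For the converse when $\alpha_2\le\alpha_1+1$, use the operator constructed in (a) for each of the two predictors. The variances of $u_k$ and $v_k$ agree under $M$ and $M'$, and only their covariance changes sign. Hence
\[
\|H_M-H_{M'}\|_2^2\le Cn^2K^{-4\gamma-\alpha_1-\alpha_2-1}=O(1).
\]
When $\alpha_2>\alpha_1+1$, use the rank one operators generated by $(K^{-\gamma}\phi_K,0)$ and $(0,K^{-\gamma}\phi_K)$. Lemma \ref{lem:d}(iii) gives $d^2\le4nK^{-2\gamma-\alpha_2}=O(1)$. $\Box$

\begin{lemma}\label{lem:boundary}
Let $1\le b\le p$ and $0<h\le1$. There is a smooth function $x_h$ with $\|x_h\|_{\WW^k}\le Ch^{b-k-1/2}$ for $0\le k\le m$, such that
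\[
|\ell_\beta(x_h)-\beta_b(0)|\le Ch^{\gamma-1/2}\|\beta\|_{\HH}
\]
whenever $\beta_j=0$ for $j>b$. The same holds with $\beta_b(1)$ in place of $\beta_b(0)$.
\end{lemma}
\textit{Proof.} Choose a smooth $\psi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies
\[
\psi^{(i)}(0)=0\ \ (i<b-1),\qquad\psi^{(b-1)}(0)=-1,\qquad\int u^i\psi(u)\,du=0\ \ (i<\gamma).
\]
The moments can be arranged by adding a function supported inside $(0,1)$. Let $i<\gamma$ and $j\le b$. Integration by parts shows that $\int u^i\psi^{(j)}$ is a multiple of $\int u^{i-j}\psi$ if $i\ge j$, and equals $(-1)^{i+1}i!\,\psi^{(j-i-1)}(0)$ if $i<j$. It is therefore one for $(i,j)=(0,b)$ and zero otherwise.

Put $x_h(t)=h^{b-1}\psi(t/h)$. The norm bounds follow by scaling, and
\[
\int\beta_jx_h^{(j)}=h^{b-j}\int_0^1\beta_j(hu)\psi^{(j)}(u)\,du.
\]
On $[0,h]$, the function $\beta_j$ differs from its Taylor polynomial of degree $\gamma-1$ by at most $Ch^{\gamma-1/2}\|\beta_j\|_{\WW^\gamma}$. This proves the claim at $0$. For the other endpoint use $(-1)^bx_h(1-t)$. $\Box$\\

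\textbf{Proof of Proposition \ref{prop:der}.} The functional $\ell_\beta$ depends on $x$ only through $x^{(a)}$. There is thus a polynomial $g$ such that $\ell_\beta(x)-\int gx^{(a)}$ vanishes on the polynomials of degree less than $b$. This difference is bounded on $\WW^b$, so it has the form $\int\tilde gx^{(b)}$ with $\tilde g\in L^2$.

We have $\ell_\beta(t^a/a!)=\int\beta_a$, which must vanish if only higher orders are used. Conversely, if it vanishes, then $\int\beta_ax^{(a)}=-\int Bx^{(a+1)}$ with $B(t)=\int_0^t\beta_a$.

If $\beta_b(0)=\beta_b(1)=0$, then $\int\beta_bx^{(b)}=-\int\beta_b'x^{(b-1)}$. Conversely, a representation by lower orders is bounded on $\WW^{b-1}$. Since $\|x_h\|_{\WW^{b-1}}\to0$ as $h\to0$, Lemma \ref{lem:boundary} forces both endpoint values to vanish. $\Box$\\

\textbf{Proof of Theorem \ref{thm:der}.} The embedding of $\WW^m$ in $\WW^p$ is Hilbert--Schmidt, so $E\|X\|_{\WW^p}^2<\infty$ and (a2) holds. Condition (a1) holds with $s=p+1$. By the assumption on $X$,
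\begin{equation}\label{eqn:dual}
\|\Gamma^{1/2}\beta\|\asymp\sup\{|\ell_\beta(x)|:\ \|x\|_{\WW^m}\le1\}.
\end{equation}
In particular, $\ell_\beta(x)=\langle g_x,\Gamma^{1/2}\beta\rangle$ for some $g_x\in\HH$ with $\|g_x\|\le C\|x\|_{\WW^m}$. For a given $b$, put $h=n^{-1/\{2(\gamma+m-b)\}}$, so that
\[
h^{\gamma-1/2}=n^{-1/2}h^{b-m-1/2}=n^{-e_b}.
\]

(a) First consider two candidates with different highest orders, the larger being $b$. The signal map $L\beta=n^{e_b}(\beta_b(0),\beta_b(1))$ vanishes on the other candidate. Let $G$ have the two rows $n^{e_b}g_{x_h}$ supplied by Lemma \ref{lem:boundary}, one for each endpoint. The conditions of Lemma \ref{lem:G} then hold with $\rho=C$.

If the highest orders agree, let $a$ be the smaller of the two lowest orders. On both candidates $\ell_\beta(x)=\int\beta_a$ for $x(t)=t^a/a!$. Lemma \ref{lem:G} applies with $L\beta=\sqrt n\int\beta_a$, $G=\sqrt n\langle g_x,\cdot\rangle$ and $\rho=C$.

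Thus $\Delta_n(r)\ge cr^2$ for $r\ge C$, and Theorem \ref{thm:main}(a) gives the claim.

(b) Choose a smooth $\chi$ that vanishes on $[1,\infty)$, with $\chi(0)=1$ and $\int u^i\chi=0$ for $i<m-b$. Let $\beta_b(t)=ch^{\gamma-1/2}\chi(t/h)$. Then $\beta_b(0)=cn^{-e_b}$, and $\|\beta_b\|_{\WW^\gamma}\le1/2$ for small $c$. Subtracting from $x^{(b)}$ its Taylor polynomial of degree $m-b-1$ gives
\[
\Big|\int\beta_bx^{(b)}\Big|\le Cc\,h^{\gamma-1/2}\cdot h\cdot h^{m-b-1/2}\|x\|_{\WW^m}=Cc\,n^{-1/2}\|x\|_{\WW^m}.
\]
The Kullback--Leibler divergence between the samples generated by $\beta$ and $\beta'$ is $n\|\Gamma^{1/2}(\beta-\beta')\|^2/2$. By (\ref{eqn:dual}), removing $\beta_b$ gives a divergence of at most one for small $c$. The same is true of removing $\beta_a\equiv cn^{-1/2}$. Since $1/(2e)>1/6$, (F4) completes the proof. $\Box$

\begin{thebibliography}{22}

\bibitem[{Bhatia et~al.(2019)}]{bhatia19}
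Bhatia, R., Jain, T., and Lim, Y. (2019), ``On the Bures--Wasserstein distance between positive definite matrices,'' \textit{Expositiones Mathematicae}, 37, 165--191.

\bibitem[{Cai and Yuan(2012)}]{cai12}
Cai, T.~T. and Yuan, M. (2012), ``Minimax and adaptive prediction for functional linear regression,'' \textit{Journal of the American Statistical Association}, 107, 1201--1216.

\bibitem[{Comminges and Dalalyan(2013)}]{comminges13}
Comminges, L. and Dalalyan, A.~S. (2013), ``Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression,'' \textit{Electronic Journal of Statistics}, 7, 146--190.

\bibitem[{Fan(1953)}]{fan53}
Fan, K. (1953), ``Minimax theorems,'' \textit{Proceedings of the National Academy of Sciences}, 39, 42--47.

\bibitem[{Fan et~al.(2015)}]{fan15}
Fan, Y., James, G.~M., and Radchenko, P. (2015), ``Functional additive regression,'' \textit{Annals of Statistics}, 43, 2296--2325.

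\bibitem[{Fuchs and Caves(1995)}]{fuchs95}
Fuchs, C.~A. and Caves, C.~M. (1995), ``Mathematical techniques for quantum communication theory,'' \textit{Open Systems \& Information Dynamics}, 3, 345--356.

\bibitem[{Goldenshluger et~al.(2015)}]{gjn15}
Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015), ``Hypothesis testing by convex optimization,'' \textit{Electronic Journal of Statistics}, 9, 1645--1712.

\bibitem[{Guo et~al.(2023)}]{guo23}
Guo, X., Li, Y., and Hsing, T. (2023), ``Variable selection and minimax prediction in high-dimensional functional linear models,'' arXiv:2310.14419.

\bibitem[{Guo et~al.(2026)}]{guo26}
Guo, X., Li, Y., and Du, P. (2026), ``Model form identification in high-dimensional functional linear regressions,'' arXiv:2605.05458.

\bibitem[{Hilgert et~al.(2013)}]{hilgert13}
Hilgert, N., Mas, A., and Verzelen, N. (2013), ``Minimax adaptive tests for the functional linear model,'' \textit{Annals of Statistics}, 41, 838--869.

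\bibitem[{Hooker and Shang(2022)}]{hooker22}
Hooker, G. and Shang, H.~L. (2022), ``Selecting the derivative of a functional covariate in scalar-on-function regression,'' \textit{Statistics and Computing}, 32, 35.

\bibitem[{Ingster et~al.(2012)}]{ingster12}
Ingster, Y.~I., Sapatinas, T., and Suslina, I.~A. (2012), ``Minimax signal detection in ill-posed inverse problems,'' \textit{Annals of Statistics}, 40, 1524--1549.

\bibitem[{Juditsky and Nemirovski(2016)}]{jn16}
Juditsky, A. and Nemirovski, A. (2016), ``Hypothesis testing via affine detectors,'' \textit{Electronic Journal of Statistics}, 10, 2204--2242.

\bibitem[{Juditsky and Nemirovski(2018)}]{jn18}
--- (2018), ``Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss,'' \textit{Annals of Statistics}, 46, 1603--1629.

\bibitem[{Kong et~al.(2016)}]{kong16}
Kong, D., Xue, K., Yao, F., and Zhang, H.~H. (2016), ``Partially functional linear regression in high dimensions,'' \textit{Biometrika}, 103, 147--159.

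\bibitem[{Lian(2013)}]{lian13}
Lian, H. (2013), ``Shrinkage estimation and selection for multiple functional regression,'' \textit{Statistica Sinica}, 23, 51--74; arXiv:1108.3904.

\bibitem[{Liaw et~al.(2017)}]{liaw17}
Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017), ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, Springer, 277--299.

\bibitem[{Marteau and Math\'e(2014)}]{marteau14}
Marteau, C. and Math\'e, P. (2014), ``General regularization schemes for signal detection in inverse problems,'' \textit{Mathematical Methods of Statistics}, 23, 176--200.

\bibitem[{Mas and Pumo(2009)}]{mas09}
Mas, A. and Pumo, B. (2009), ``Functional linear regression with derivatives,'' \textit{Journal of Nonparametric Statistics}, 21, 19--40.

\bibitem[{Rudelson and Vershynin(2013)}]{rudelson13}
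Rudelson, M. and Vershynin, R. (2013), ``Hanson--Wright inequality and sub-Gaussian concentration,'' \textit{Electronic Communications in Probability}, 18, no.~82.

\bibitem[{Tsybakov(2009)}]{tsybakov09}
Tsybakov, A.~B. (2009), \textit{Introduction to Nonparametric Estimation}, New York: Springer.

\end{thebibliography}
\end{document}
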